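\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}

\title{A quasi-optimal refined Rayleigh--Ritz method for\\ nonlinear eigenvalue problems in a disc}
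\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We establish a C\'ea lemma for analytic nonlinear eigenvalue problems on arbitrary subspaces. Let the matrix or Fredholm operator function $T(\cdot)$ have $k$ eigenvalues in a disc and be invertible on its boundary, and let $\kappa=\max\|T\|\max\|T^{-1}\|$ on the boundary. Given an orthonormal basis $W$ of a subspace $\cW$, we replace the refined Ritz vector by singular vectors of a block Toeplitz matrix formed from $T(\cdot)W$. Suppose that the span of the desired Jordan chains has deviation $\eps\to0$ from $\cW$. With block order $O(\log(1/\eps))$, the invariant pair is recovered with error at most $\frac12(\kappa+\kappa^{-1})\eps$ to first order, whatever the Jordan structure and the dimension of $\cW$. Already for a simple eigenvector, no deterministic or randomized method that uses only $W$ and $T(\cdot)W$ has a smaller constant in terms of $\kappa$. The method is free of spectral pollution in the disc. With a left subspace of deviation $\eps'$, it gives a matrix within $O(\eps\eps')$ of one with the exact eigenvalues, up to similarity. If only one eigenvector is approximated, with deviation $\eps$, then one of at most $k(k+1)/2$ computed values is within $O(\eps^{1/a})$ of its eigenvalue, where $a$ is the algebraic multiplicity. No result assumes anything about a projected problem.
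\end{abstract}

\section{Introduction}

Consider the nonlinear eigenvalue problem (NEP)
\begin{equation}\label{nep}
T(\lambda)x=0,\qquad T(\lambda)=\sum_{j\ge0}\lambda^jT_j,
\end{equation}
where the $T_j$ are bounded operators on a complex Hilbert space $\cH$, for instance $\cH=\C^n$. We seek the eigenvalues in a disc, shifted and scaled to be the open unit disc $\D$. Throughout the paper we assume that $T(\cdot)$ is analytic and Fredholm-valued on a neighborhood of $\overline\D$, and that $T(\lambda)$ is invertible for $|\lambda|=1$. The Fredholm condition is automatic for matrices. The eigenvalues in $\D$ are then finitely many poles of $T(\cdot)^{-1}$, each of finite algebraic multiplicity \cite{GS}. Let $k\ge1$ be the sum of these multiplicities, and put
\begin{equation}\label{kappa}
M=\max_{|\lambda|=1}\|T(\lambda)\|,\qquad
\gamma=\min_{|\lambda|=1}\|T(\lambda)^{-1}\|^{-1},\qquad
\kappa=\frac M\gamma .
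\end{equation}
A conformal map reduces any region bounded by an analytic Jordan curve to this setting, without changing $k$, $M$ or $\gamma$. Operators between two Hilbert spaces are covered by identifying the spaces unitarily. The superscript $H$ denotes the adjoint, and $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. See \cite{GT} for applications of NEPs and for background.

Eigenvectors of an NEP can be linearly dependent, and its eigenvalues can be defective. The natural object to compute is therefore a \emph{complete invariant pair} $(X,L)$ \cite{Kressner}. Here $X:\C^k\to\cH$, the matrix $L\in\C^{k\times k}$ has its eigenvalues in $\D$, and
\begin{equation}\label{pair}
\sum_{j\ge0}T_jXL^j=0,\qquad X^HX+L^HL=I .
\end{equation}
The second equation is a normalization that makes the pair unique up to a unitary change of basis in $\C^k$; see Lemma~\ref{kernel}. The matrix $L$ carries the eigenvalues of $T(\cdot)$ in $\D$ with their Jordan structure, and $\spn\{X\}$ is spanned by their Jordan chains.

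Large NEPs are solved by building a subspace $\cW$ of moderate dimension $m$, with orthonormal basis $W$, and extracting approximations from it. The accuracy that $\cW$ can offer is measured by the deviation
\begin{equation}\label{dev}
\eps=\sin\angle(\spn\{X\},\cW)=\|(I-P_\cW)P_{\spn\{X\}}\| .
\end{equation}
For a linear system, least squares extracts from every subspace an approximation whose error is at most a fixed multiple of the best approximation error. An estimate of this kind is called a C\'ea lemma, and the method is called quasi-optimal. Our question is whether eigenvalue problems admit such a method.

The Rayleigh--Ritz method, which solves the projected problem $W^HT(\mu)Wz=0$, is not quasi-optimal: its vectors can fail to converge even for $T(\lambda)=A-\lambda I$ \cite{JS}. The refined Ritz vector of Jia \cite{Jia} is the unit vector $\wh x\in\cW$ with
\begin{equation}\label{refined}
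\|T(\mu)\wh x\|=\min_{v\in\cW,\ \|v\|=1}\|T(\mu)v\| .
\end{equation}
Jia and Zheng \cite{JZ} show that it converges for a simple eigenvalue of an NEP whenever the deviation tends to zero and $\mu$ converges. They ask whether simplicity can be dropped and how the theory extends to invariant pairs. Jia and Liu \cite{JL} treat invariant pairs for the ordinary Rayleigh--Ritz method, assuming regular projected problems and a uniform positiveness condition on them. However, the Ritz value $\mu$ itself can fail to converge, as Shao \cite[Example~3]{Shao} observed; see also Example~\ref{ex}. The convergence of Ritz values asserted in \cite{JL,JZ} thus needs a further hypothesis, and we do not use it.

The strongest positive result known to us is Shao's randomized method \cite{Shao}. For a simple eigenvalue of a matrix NEP, it has linear convergence with high probability, and quadratic eigenvalue convergence in the Hermitian and two-sided cases. Its constants grow with $m$ and with the reciprocal of the failure probability. Linear accuracy of the extraction is a hypothesis in the convergence theory of iterative contour integral solvers \cite[Assumption~4]{KLRSS}.

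In infinite dimensions the same difficulty appears as spectral pollution. The convergence rates of Karma \cite{Karma} require a regular approximation, a property that must be verified for each problem and each family of subspaces \cite{Halla}. Pollution-free methods on general subspaces are known for linear self-adjoint problems \cite{DP,LS}. For NEPs, one can apply the resolvent of the undiscretized problem along a contour \cite{CT}, or compute spectra and pseudospectra as sets \cite{CD}. These approaches do not give a C\'ea lemma for invariant pairs.

We keep the least squares principle \eqref{refined} but remove its dependence on a Ritz value. The unknown is now the whole sequence $x,\lambda x,\lambda^2x,\ldots$, and the eigenvalue is read off afterwards. This gives Algorithm~\ref{alg}. For $N=r=1$ it returns the refined Ritz vector at the center of the disc. The number $r$ may exceed $m$, and we will show how to choose it from the singular values.

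\begin{algorithm}[ht]
\caption{The Toeplitz refined Rayleigh--Ritz method}\label{alg}
\begin{enumerate}
\item Given $W$ and an integer $N\ge1$, form
\[
\cT_N=\begin{pmatrix}
T_0W&T_1W&\cdots&T_{N-1}W\\
&T_0W&\ddots&\vdots\\
&&\ddots&T_1W\\
&&&T_0W
\end{pmatrix}.
\]
\item Compute its singular values $\sigma_1\le\cdots\le\sigma_{mN}$ and choose $r$.
\item Let the columns of $Y\in\C^{mN\times r}$ be orthonormal right singular vectors for $\sigma_1,\ldots,\sigma_r$. Partition $Y$ into blocks $Y_0,\ldots,Y_{N-1}\in\C^{m\times r}$.
\item Return the refined pair
$\wh X=WY_0$, $\wh L=\sum_{j=0}^{N-2}Y_j^HY_{j+1}$,
and the eigenvalues $\mu_1,\ldots,\mu_r$ of $\wh L$.
\end{enumerate}
\end{algorithm}

No linear system with $T(\lambda)$ is solved. If $T(\lambda)=\sum_{i=1}^d\phi_i(\lambda)A_i$ with scalar $\phi_i$, one QR factorization of $(A_1W,\ldots,A_dW)$ reduces $\cT_N$ to a matrix with at most $dmN$ rows.

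Our main result concerns $r=k$. Both $\|\wh X-X\|$ and $\|\wh L-L\|$ are at most $\Theta+\Theta^2/2$ for an angle $\Theta$. If $\kappa(\eps^2+\|L^N\|^2)^{1/2}<1/\sqrt2$, then $\Theta<\pi/4$ and
\begin{equation}\label{intro}
\sin2\Theta\le(\kappa+\kappa^{-1})\sqrt{\eps^2+\|L^N\|^2}.
\end{equation}
The term $\|L^N\|$ decays geometrically, so for a fixed problem $N=O(\log(1/\eps))$ makes it negligible. The bound involves neither the dimensions of $\cH$ and $\cW$ nor the gaps between the desired eigenvalues. We will prove that no extraction method has a smaller first-order constant. We will also treat subspaces that approximate only one eigenvector, and obtain Karma's doubled eigenvalue rates on arbitrary left and right subspaces. For the new form of the refined method, these results answer both questions of \cite{JZ}.

Several ingredients are classical. Jordan chains are described by block Toeplitz matrices and by shift-invariant subspaces of Hardy spaces \cite{BGR,GLR}. Small singular values of finite sections reveal the kernel dimension of a Toeplitz operator \cite{Silbermann}, and recovering eigenvalues from a shift structure is the idea of ESPRIT \cite{RK}. The constant in \eqref{intro} is of Kantorovich type, and it occurs for the lowest Ritz vector of a Hermitian matrix \cite{SES}. Our starting point is that these facts turn \eqref{nep} into the problem of finding the lowest eigenspace of a nonnegative operator with spectral gap at least $\gamma^2$. Restricting that operator to $\cW$-valued sequences cannot create additional eigenvalues below the gap.

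Section~\ref{sec:toep} introduces this operator. Section~\ref{sec:pair} proves the convergence of the refined pair, and section~\ref{sec:indiv} that of individual eigenpairs. Section~\ref{sec:two} treats left and right subspaces. Section~\ref{sec:lower} gives the lower bounds, and section~\ref{sec:concl} contains concluding remarks.

\section{The Toeplitz operator and the number of eigenvalues}\label{sec:toep}

Let $\ell^2$ be the space of square summable sequences $f=(f_0,f_1,\ldots)$ in $\cH$. Define
\[
Ef=f_0,\qquad Sf=(f_1,f_2,\ldots),\qquad
(\cT f)_i=\sum_{j\ge0}T_jf_{i+j},\qquad \cK=\ker\cT .
\]
Then $S\cT=\cT S$, $SS^H=I$ and $E^HE+S^HS=I$. We identify $g\in\ell^2$ with the function $\sum_jg_jz^j$ in the Hardy space $H^2$, and write $T^\sharp(z)=T(\bar z)^H$.

\begin{lemma}\label{gap}
The operator $\cT^H$ is multiplication by $T^\sharp$ on $H^2$, its range is $\cK^\perp$, and
\begin{equation}\label{gapineq}
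\gamma\dist(f,\cK)\le\|\cT f\|\le M\dist(f,\cK),\qquad f\in\ell^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $(\cT^Hg)_j=\sum_{i\le j}T_{j-i}^Hg_i$, which is the first assertion. Parseval's identity on the unit circle gives $\gamma\|g\|\le\|\cT^Hg\|\le M\|g\|$. Hence $\cT^H$ has closed range and is a bijection onto $\cK^\perp$. The adjoint of this bijection is the restriction of $\cT$ to $\cK^\perp$, and it obeys the same two bounds.
\end{proof}

The next lemma identifies $\cK$. For $f\in\ell^2$ put $\varphi_f(z)=\sum_{j\ge0}f_jz^{-j-1}$. The coefficient of $z^{-i-1}$ in $T\varphi_f$ is $(\cT f)_i$. Therefore $f\in\cK$ if and only if $T\varphi_f\in H^2$.

\begin{lemma}\label{kernel}
The space $\cK$ has dimension $k$. Let $Q:\C^k\to\cK$ be an isometry, $X=EQ$ and $L=Q^HSQ$. Then
\begin{equation}\label{Q}
SQ=QL,\qquad Qy=(Xy,XLy,XL^2y,\ldots).
\end{equation}
The pair $(X,L)$ satisfies \eqref{pair}, and every complete invariant pair arises in this way. The eigenvalues of $L$ are those of $T(\cdot)$ in $\D$, with the same partial multiplicities. If they all have modulus less than $\rho<1$, then
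\begin{equation}\label{decay}
\|L^N\|\le M\rho^{N+1}\max_{|z|=\rho}\|T(z)^{-1}\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be a scalar polynomial, with zeros only at the eigenvalues in $\D$, such that $qT^{-1}$ is analytic on $\overline\D$. For $f\in\cK$ we have $q\varphi_f=(qT^{-1})(T\varphi_f)\in H^2$. This function has no Fourier coefficients of index at least $\deg q$, so it is a polynomial. Thus $\varphi_f$ is rational and vanishes at infinity, and it is the sum of its principal parts at the eigenvalues.

Consider a principal part $\sum_{i=0}^{l-1}x_i(z-\lambda)^{i-l}$ with $x_0\ne0$. Its product with $T(z)$ is analytic at $\lambda$ exactly when $x_0,\ldots,x_{l-1}$ is a Jordan chain at $\lambda$. Hence $\cK$ is the direct sum, over the eigenvalues $\lambda$, of the spaces $\cK_\lambda$ of principal parts formed from Jordan chains.

Since $\varphi_{Sf}=z\varphi_f-f_0$, the operator $S-\lambda I$ deletes the last vector of a chain at $\lambda$. So the kernel of $(S-\lambda I)^l$ in $\cK_\lambda$ consists of the principal parts of order at most $l$. Modulo those of order at most $l-1$, they are determined by their coefficients of $(z-\lambda)^{-l}$. These coefficients are zero and the eigenvectors that start a chain of length $l$. They form a space whose dimension is the number of partial multiplicities at least $l$. This gives the Jordan structure of $S|_\cK$ and $\dim\cK=k$.

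The invariance of $\cK$ under $S$ gives \eqref{Q}. The identities $E\cT Q=0$ and $E^HE+S^HS=I$ then give \eqref{pair}. Conversely, for a complete invariant pair, \eqref{pair} shows that $y\mapsto(XL^jy)_j$ is an isometry into $\cK$, hence onto $\cK$.

Finally, let $f=Qy$ with $\|y\|=1$, and $h=T\varphi_f$. Then $\|h\|_{H^2}\le M$, and $\varphi_f=T^{-1}h$ on $|z|=\rho$. Parseval's identity on that circle gives
\[
\sum_{j\ge0}\rho^{-2j-2}\|f_j\|^2\le M^2\max_{|z|=\rho}\|T(z)^{-1}\|^2 .
\]
Since $\|L^Ny\|^2=\sum_{j\ge N}\|f_j\|^2$, we obtain \eqref{decay}.
\end{proof}

Define the trial space and its deviation by
\[
\cV=\{f:\ f_j\in\cW\text{ for }j<N,\ f_j=0\text{ for }j\ge N\},\qquad
\eta=\|(I-P_\cV)Q\| .
\]
Splitting the sequence in \eqref{Q} at $j=N$ shows that
\begin{equation}\label{eta}
\eta^2\le\eps^2+\|L^N\|^2 .
\end{equation}
The matrix $\cT_N$ represents the restriction of $\cT$ to $\cV$ in an orthonormal basis. This yields a substitute for the Cauchy interlacing theorem that needs neither linearity nor symmetry.

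\begin{theorem}\label{count}
For every $\cW$ and $N$, at most $k$ singular values of $\cT_N$ are smaller than $\gamma$. If $\eta<1$, then $mN\ge k$ and
\begin{equation}\label{sigmak}
\gamma\eta\le\sigma_k\le M\eta .
\end{equation}
In particular, if $M\eta<\tau\le\gamma$, then exactly $k$ singular values are smaller than $\tau$.
\end{theorem}

\begin{proof}
Let $s_1\le\cdots\le s_{mN}$ be the singular values of $(I-P_\cK)|_\cV$. By \eqref{gapineq} and the minimax principle, $\gamma s_j\le\sigma_j\le Ms_j$. The nonzero numbers among the $1-s_j^2$ are the nonzero eigenvalues of the $k\times k$ matrix $Q^HP_\cV Q$, whose smallest eigenvalue is $1-\eta^2$. Hence $s_j=1$ for $j>k$. If $\eta<1$, then $mN\ge k$ and $s_k=\eta$.
\end{proof}

We now express Algorithm~\ref{alg} in this notation. Let $\wh Q=(WY_0,\ldots,WY_{N-1},0,\ldots):\C^r\to\cV$. Denote its range by $\wh\cK$ and put $\wh P=\wh Q\wh Q^H$. Then $\wh X=E\wh Q$ and $\wh L=\wh Q^HS\wh Q$. If $v\in\wh\cK$, and $u\in\cV$ is nonzero and orthogonal to $\wh\cK$, the singular value decomposition gives
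\begin{equation}\label{svd}
\|\cT v\|\le\sigma_r\|v\|,\qquad
\|\cT u\|\ge\sigma_{r+1}\|u\|,\qquad
\cT u\perp\cT v .
\end{equation}
Put $G=\cT^H\cT$. Every $f\in\cK$ has the orthogonal decomposition
\begin{equation}\label{dec}
f=\wh Pf+u+e,\qquad u=(P_\cV-\wh P)f,\qquad e=(I-P_\cV)f .
\end{equation}
Since $\cT f=0$, the last relation in \eqref{svd} gives
\begin{equation}\label{gal}
\langle G(u+e),u\rangle=0 .
\end{equation}

\section{Convergence of the refined pair}\label{sec:pair}

In this section $r=k$, and $\Theta$ is the largest canonical angle between $\cK$ and $\wh\cK$. The following theorem, together with \eqref{eta}, proves \eqref{intro}.

\begin{theorem}\label{main}
Suppose that $\kappa\eta<1$. Then $\wh\cK$ is unique, and
\begin{gather}
\eta\le\sin\Theta\le\sigma_k/\gamma\le\kappa\eta,\label{sin}\\
\sin2\Theta\le(\kappa+\kappa^{-1})\,\eta.\label{sin2}
\end{gather}
Moreover, there is a complete invariant pair $(X,L)$ such that
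\begin{equation}\label{pairerr}
\|\wh X-X\|\le\Theta,\qquad \|\wh L-L\|\le\Theta+\tfrac12\Theta^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{count}, exactly $k$ singular values are smaller than $\gamma$, so $\wh\cK$ is unique. The first inequality in \eqref{sin} holds because $\wh\cK\subset\cV$. By \eqref{gapineq} and \eqref{svd}, every unit $v\in\wh\cK$ satisfies $\dist(v,\cK)\le\sigma_k/\gamma$. The two spaces have equal dimension, so the second inequality follows. The third is part of \eqref{sigmak}.

Write $s=\sin\Theta$ and $c=\cos\Theta>0$. We may assume $s>0$. The largest eigenvalue of $P_\cK(I-\wh P)|_\cK$ is $s^2$. Let $f\in\cK$ be a corresponding unit eigenvector, decompose it as in \eqref{dec}, and put $w=u+e$. Then
\[
\|w\|=s,\qquad P_\cK w=s^2f,\qquad \|e\|\le\eta .
\]
Define $A=G+\gamma^2(P_\cK-s^2I)$. By Lemma~\ref{gap}, the spectrum of $G+\gamma^2P_\cK$ lies in $[\gamma^2,M^2]$. Hence that of $A$ lies in $[\gamma^2c^2,M^2]$. Since $\langle f,u\rangle=\langle w,u\rangle$, relation \eqref{gal} gives
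\[
\langle Aw,u\rangle=\gamma^2s^2\bigl(\langle f,u\rangle-\langle w,u\rangle\bigr)=0 .
\]
Therefore $\langle Aw,w\rangle=\langle Aw,e\rangle\le\eta\|Aw\|$. Using $(A-\gamma^2c^2I)(M^2I-A)\ge0$ in the second step, we obtain
\[
2\gamma cMs\|Aw\|
\le\|Aw\|^2+\gamma^2c^2M^2s^2
\le(M^2+\gamma^2c^2)\langle Aw,w\rangle
\le(M^2+\gamma^2)\,\eta\,\|Aw\| .
\]
Dividing by $\gamma M\|Aw\|>0$ proves \eqref{sin2}.

By the polar decomposition, we can choose the basis $Q$ of $\cK$ so that $\wh Q^HQ$ is Hermitian positive definite. Its eigenvalues are then the cosines of the canonical angles. Thus
\[
\|\wh Q-Q\|=2\sin(\Theta/2)\le\Theta,\qquad \|\wh Q^HQ-I\|=1-c\le\Theta^2/2 .
\]
Now \eqref{pairerr} follows from $\|L\|\le1$ and
\[
\wh X-X=E(\wh Q-Q),\qquad
\wh L-L=\wh Q^HS(\wh Q-Q)+(\wh Q^HQ-I)L . \qedhere
\]
\end{proof}

\begin{remark}
By \eqref{sigmak} and \eqref{sin}, $\sigma_k/M\le\sin\Theta\le\sigma_k/\gamma$. So the computed number $\sigma_k$ bounds the error from both sides, including the part caused by the choice of $N$. It cannot increase when $\cW$ is expanded or $N$ is raised.
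\end{remark}

For a simple eigenvalue, the eigenvector itself satisfies \eqref{sin2}.

\begin{corollary}\label{simple}
Let $k=1$, with eigenpair $(\lambda_*,x_*)$ and $\|x_*\|=1$, and suppose that $\kappa\eta<1/\sqrt2$. Let $\wh x$ be a dominant left singular vector of the $N$-column matrix $F=W(Y_0\ \cdots\ Y_{N-1})$. Then $\angle(\wh x,x_*)\le\Theta<\pi/4$, and hence
\[
\sin 2\angle(\wh x,x_*)\le(\kappa+\kappa^{-1})\sqrt{\eps^2+|\lambda_*|^{2N}} .
\]
\end{corollary}

\begin{proof}
We have $\Theta<\pi/4$ by \eqref{sin}. The entries of $Q$ are multiples of $x_*$, so the Cauchy--Schwarz inequality gives $\|F^Hx_*\|^2\ge\cos^2\Theta>1/2$. The operator $FF^H$ has trace one. Its largest eigenvalue $\beta$ therefore lies in $(1/2,1]$, and the others are at most $1-\beta$. With $\psi=\angle(\wh x,x_*)$ we get $\cos^2\Theta\le\beta\cos^2\psi+(1-\beta)\sin^2\psi$. Equivalently, $0<\cos2\Theta\le(2\beta-1)\cos2\psi$, which implies $\psi\le\Theta$.
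\end{proof}

We next turn to the eigenvalues.

\begin{corollary}\label{rates}
Let $\cW$ and $N$ run through sequences with $\eps\to0$ and $N\to\infty$. Let $\lambda_*\in\D$ be an eigenvalue with algebraic multiplicity $a$ and largest partial multiplicity $p$. Then exactly $a$ eigenvalues of $\wh L$ tend to $\lambda_*$. Each has error $O(\eta^{1/p})$, and their arithmetic mean has error $O(\eta)$, with constants that depend only on $T(\cdot)$.

If $\dist(x,\cW)\to0$ for every $x\in\cH$, then eventually $k$ equals the number of $\sigma_j$ below $\tau_\cW=\frac12\min_{|\lambda|=1}\sigma_{\min}(T(\lambda)W)$.
\end{corollary}

\begin{proof}
We have $\eta\to0$ and $\|\wh L-L\|=O(\eta)$, where $L$ is fixed up to unitary similarity. By Lemma~\ref{kernel}, $\|(zI-L)^{-1}\|=O(|z-\lambda_*|^{-p})$ near $\lambda_*$. At an eigenvalue $z\neq\lambda_*$ of $\wh L$ near $\lambda_*$, this norm is at least $1/\|\wh L-L\|$, which gives the first rate. The number and the sum of these eigenvalues are the integrals of $\tr(zI-\wh L)^{-1}$ and $z\tr(zI-\wh L)^{-1}$ over a fixed small circle, divided by $2\pi\mathrm i$. They differ from $a$ and $a\lambda_*$ by $O(\eta)$.

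For the last assertion, note that $2\tau_\cW\ge\gamma$. Choose $\lambda$ on the unit circle and a unit $x$ with $\|T(\lambda)x\|$ arbitrarily close to $\gamma$. Approximating $x$ from $\cW$ shows that $\tau_\cW\to\gamma/2$. Now apply Theorem~\ref{count}.
\end{proof}

Thus, on every asymptotically dense sequence of subspaces, the method finds all eigenvalues in $\D$ with the correct multiplicities and has no other limit points. Neither $k$ nor $\gamma$ has to be known, and the subspaces need not form a regular approximation.

\begin{example}\label{ex}
Let $|\lambda_*|<1$, $0<\eps<1$, $c=\sqrt{1-\eps^2}$, and
\[
T(\lambda)=\begin{pmatrix}0&1\\ \lambda-\lambda_*&0\end{pmatrix},\qquad
W=\begin{pmatrix}c\\ \eps\end{pmatrix}.
\]
The only eigenvalue is $\lambda_*$. It is simple, and its eigenvector $(1,0)^T$ has deviation $\eps$. The projected function $W^HT(\lambda)W=c\eps(\lambda-\lambda_*+1)$ is regular, yet the Ritz value is $\lambda_*-1$ for every $\eps$.

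In Algorithm~\ref{alg} we have $\cT_N^H\cT_N=\eps^2I+c^2(J-\lambda_*I)^H(J-\lambda_*I)$, where $J$ is the nilpotent Jordan block of order $N$. The right singular vectors are the same as for $\eps=0$. Theorem~\ref{main} therefore gives $\mu_1=\lambda_*+O(|\lambda_*|^N)$ as $N\to\infty$.
\end{example}

\section{Convergence of individual eigenpairs}\label{sec:indiv}

A subspace often approximates some eigenvectors long before the others. In this section we assume nothing about $\eps$. We fix any eigenpair $(\lambda_*,x_*)$ with $\lambda_*\in\D$ and $\|x_*\|=1$, and put
\[
\eps_*=\sin\angle(x_*,\cW),\qquad \eta_*=\sqrt{\eps_*^2+|\lambda_*|^{2N}} .
\]
This is the setting of \cite{JZ}, without the assumption that $\lambda_*$ is simple. We allow $r=0$, in which case $\wh\cK=\{0\}$.

\begin{theorem}\label{product}
Let $0<\tau\le\gamma$, and let $r$ be the number of $\sigma_j$ below $\tau$. Then $r\le k$ and
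\begin{equation}\label{pointwise}
\dist(f,\wh\cK)\le\frac M\tau\dist(f,\cV)\qquad\text{for every }f\in\cK .
\end{equation}
If $\delta=M\eta_*/\tau<1$, then $r\ge1$ and
\begin{equation}\label{prod}
\prod_{j=1}^r\left|\frac{\lambda_*-\mu_j}{1-\bar\lambda_*\mu_j}\right|
\le\frac{\delta}{\sqrt{(1-\delta^2)(1-|\lambda_*|^2)}} .
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{count} gives $r\le k$. Decompose $f$ as in \eqref{dec}. If $u=0$, then \eqref{pointwise} holds because $\tau\le M$. Otherwise \eqref{gal} and \eqref{svd} give
\[
-\langle Gu,e\rangle=\langle Gu,u\rangle=\|\cT u\|^2\ge\tau^2\|u\|^2>0 .
\]
In particular $e\ne0$. Bessel's inequality for the orthogonal vectors $u$ and $e$ yields
\[
\|\cT u\|^4\left(\frac1{\|u\|^2}+\frac1{\|e\|^2}\right)\le\|Gu\|^2\le M^2\|\cT u\|^2 .
\]
Hence $\tau^2(\|e\|^2+\|u\|^2)\le M^2\|e\|^2$, which is \eqref{pointwise}.

Now take $f=(1-|\lambda_*|^2)^{1/2}(\lambda_*^jx_*)_{j\ge0}$. It is a unit vector in $\cK$ with $Sf=\lambda_*f$ and $\dist(f,\cV)\le\eta_*$. So $f=\wh Qy+w$ with $w\perp\wh\cK$, $\|w\|\le\delta$ and $\|y\|^2\ge1-\delta^2$. In particular $r\ge1$. Put $C=\wh Q^HS(I-\wh P)$. From $Sf=\lambda_*f$ and $SS^H=I$ we get
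\[
(\lambda_*I-\wh L)y=Cw,\qquad CC^H=I-\wh L\wh L^H .
\]
Expanding both sides then shows that
\[
(\lambda_*I-\wh L)(\lambda_*I-\wh L)^H+(1-|\lambda_*|^2)CC^H
=(I-\bar\lambda_*\wh L)(I-\bar\lambda_*\wh L)^H .
\]
Since $\|\wh L\|\le1$, the matrix $I-\bar\lambda_*\wh L$ is invertible. The last identity shows that
\[
\Phi=(I-\bar\lambda_*\wh L)^{-1}(\lambda_*I-\wh L)
\quad\text{and}\quad
(1-|\lambda_*|^2)^{1/2}(I-\bar\lambda_*\wh L)^{-1}C
\]
are contractions. Consequently
\[
|\det\Phi|\le\sigma_{\min}(\Phi)\le\frac{\|\Phi y\|}{\|y\|}
\le\frac{\|w\|}{\|y\|\sqrt{1-|\lambda_*|^2}},
\]
and $|\det\Phi|$ is the left-hand side of \eqref{prod}.
\end{proof}

For fixed $\tau$, some $\mu_j$ is therefore within $O(\eta_*^{1/k})$ of $\lambda_*$. The exponent improves if $r$ is placed at a gap in the singular values. Given $0<\theta\le1/2$, we use the following rule:
\begin{equation}\label{rule}
\begin{gathered}
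\tau\text{ is the largest of }\gamma,\theta\gamma,\ldots,\theta^k\gamma
\text{ such that }[\theta\tau,\tau)\text{ contains no }\sigma_j,\\
r\text{ is the number of }\sigma_j\text{ below }\tau .
\end{gathered}
\end{equation}
Such a $\tau$ exists by Theorem~\ref{count}, because the $k+1$ intervals are disjoint.

\begin{theorem}\label{local}
There is $\theta_0\in(0,1/2]$, depending only on $T(\cdot)$, with the following property. Choose $r$ by \eqref{rule} with $\theta\le\theta_0$, and let $a$ be the algebraic multiplicity of $\lambda_*$. If $\eta_*$ is sufficiently small, then $\wh L$ has an eigenvalue $\mu$ that satisfies, together with its refined Ritz vector $\wh x$ from \eqref{refined},
\[
|\mu-\lambda_*|=O(\eta_*^{1/a}),\qquad
\dist(\wh x,\ker T(\lambda_*))=O(\eta_*^{1/a}) .
\]
The constants and the required smallness of $\eta_*$ depend only on $T(\cdot)$ and $\theta$.
\end{theorem}

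\begin{proof}
Choose $d\in(0,1)$ so that the closed discs of radius $d$ about the distinct eigenvalues of $L$ are disjoint. Choose $\theta_0\le1/2$ so that, whenever $\|\Delta\|\le3\theta_0$, the matrices $L+\Delta$ and $L$ have equally many eigenvalues in each disc. Assume that $\kappa\theta^{-k}\eta_*\le1/2$. Theorem~\ref{product} then gives $r\ge1$ and
\begin{equation}\label{prod2}
\prod_{j=1}^r|\lambda_*-\mu_j|\le C_1\eta_*
\end{equation}
with $C_1$ depending only on $T(\cdot)$ and $\theta$.

We show that at most $a$ of these factors are smaller than $d$. By \eqref{rule}, $\sigma_r<\theta\tau$. Let $R=S\wh Q-\wh Q\wh L=(I-\wh P)S\wh Q$. Since $S\cV\subset\cV$, the range of $R$ lies in $\cV$ and is orthogonal to $\wh\cK$. By \eqref{svd},
\[
\tau\|Ry\|\le\|\cT Ry\|\le\|\cT S\wh Qy\|=\|S\cT\wh Qy\|\le\sigma_r\|y\|,
\]
so $\|R\|\le\theta$. Next write $\wh Q=QZ+F$ with $Z=Q^H\wh Q$. By \eqref{gapineq}, $\|F\|\le\sigma_r/\gamma\le\theta$. Hence $Z$ has full column rank and $\sigma_{\min}(Z)\ge\sqrt{1-\theta^2}$. Multiplying $S\wh Q=\wh Q\wh L+R$ by $Q^H$ gives
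\[
Z\wh L-LZ=Q^H(SF-R).
\]
Put $\Delta=Q^H(SF-R)Z^\dagger$, where $Z^\dagger$ is the pseudoinverse. Then $(L+\Delta)Z=Z\wh L$ and $\|\Delta\|\le2\theta/\sqrt{1-\theta^2}\le3\theta$. So the $\mu_j$, counted with multiplicity, are among the eigenvalues of $L+\Delta$. At most $a$ of them lie within distance $d$ of $\lambda_*$.

Let $\mu$ be a $\mu_j$ nearest to $\lambda_*$. By \eqref{prod2},
\[
\min\{1,|\mu-\lambda_*|/d\}^a\le C_1d^{-k}\eta_*,
\]
which proves the first estimate for small $\eta_*$.

Let $v=P_\cW x_*/\|P_\cW x_*\|$, and let $M_1$ be a Lipschitz constant of $T(\cdot)$ on $\overline\D$. Then $\|T(\lambda_*)v\|\le M\eps_*$, and \eqref{refined} gives
\[
\|T(\lambda_*)\wh x\|\le\|T(\mu)v\|+M_1|\mu-\lambda_*|\le M\eps_*+2M_1|\mu-\lambda_*| .
\]
Since $T(\lambda_*)$ has closed range, it is bounded below on the orthogonal complement of its kernel. The second estimate follows.
\end{proof}

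\begin{remark}
One need not know $\gamma$ or $\theta_0$ to compute this $\mu$. The matrices $\wh L$ for $r=1,\ldots,\min\{k,mN\}$ are the leading principal submatrices of the last one, and they have at most $k(k+1)/2$ eigenvalues in total. This one list contains the $\mu$ of Theorem~\ref{local} for every eigenpair that $\cW$ approximates well enough. For a simple eigenvalue we obtain the linear rate of \cite{Shao} deterministically, with constants independent of $m$.
\end{remark}

\section{Quadratic convergence with left and right subspaces}\label{sec:two}

The function $T^\sharp$ has the same $k$, $M$ and $\gamma$ as $T$, and its Jordan chains are the left Jordan chains of $T$. Apply Algorithm~\ref{alg} with $r=k$ to $T$ and $\cW$, and also to $T^\sharp$ and a second subspace $\cW'$. A prime marks the quantities that belong to the second run. The two subspaces may have different dimensions, and we impose no compatibility condition on them.

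On $\ell^2$ define
\[
\cA=\begin{pmatrix}
-T_0&0&0&\cdots\\ 0&T_2&T_3&\cdots\\ 0&T_3&T_4&\cdots\\ \vdots&\vdots&\vdots&
\end{pmatrix},\qquad
\cB=\begin{pmatrix}
T_1&T_2&T_3&\cdots\\ T_2&T_3&T_4&\cdots\\ T_3&T_4&T_5&\cdots\\ \vdots&\vdots&\vdots&
\end{pmatrix}.
\]
The pencil $\cA-\lambda\cB$ is an infinite version of a standard block symmetric linearization of a matrix polynomial \cite{HMMT}. We project it onto the two refined spaces and set
\begin{equation}\label{Ltilde}
\widetilde L=\bigl(\wh Q'^H\cB\wh Q\bigr)^{-1}\wh Q'^H\cA\wh Q\in\C^{k\times k}.
\end{equation}
Forming this matrix requires only $Y$, $Y'$ and the small matrices $W'^HT_jW$ for $j<2N$.

\begin{lemma}\label{hankel}
We have $\|\cA\|\le M$, $\|\cB\|\le M$ and
\begin{equation}\label{defl}
\cA Q=\cB QL,\qquad Q'^H\cA=L'^HQ'^H\cB .
\end{equation}
The matrix $D=Q'^H\cB Q$ satisfies $\sigma_{\min}(D)\ge\gamma$.
\end{lemma}

\begin{proof}
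The sequence $\cB f$ consists of the Fourier coefficients of $T\varphi_f$ with nonnegative index, so $\|\cB\|\le M$. The operator $\cA$ is the direct sum of $-T_0$ and $S\cB$, so $\|\cA\|\le M$. Comparing blocks shows that
\[
\cA=\cB S-E^HE\cT=S^H\cB-\cT'^HE^HE .
\]
Together with $\cT Q=0$, $\cT'Q'=0$ and \eqref{Q}, this gives \eqref{defl}.

Lemma~\ref{gap}, applied to $T^\sharp$, gives $\cK'^\perp=TH^2$. For $f\in\cK$ we have $\cB f=T\varphi_f\in H^2$. Since $\varphi_f$ is orthogonal to $H^2$ in $L^2$ of the unit circle,
\[
\|Q'^H\cB f\|=\inf_{g\in H^2}\|T(\varphi_f-g)\|_{L^2}
\ge\gamma\inf_{g\in H^2}\|\varphi_f-g\|_{L^2}=\gamma\|f\| . \qedhere
\]
\end{proof}

\begin{theorem}\label{two}
Suppose that $\kappa^2\eta\le1/4$ and $\kappa^2\eta'\le1/4$. Then $\widetilde L$ is well defined and is similar to a matrix $L+\Delta$ with
\begin{equation}\label{twobound}
\|\Delta\|\le8\kappa^2\tan\Theta\tan\Theta'\le9\kappa^4\eta\eta' .
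\end{equation}
\end{theorem}

\begin{proof}
Put $t=\tan\Theta$ and $t'=\tan\Theta'$. By \eqref{sin}, $\sin\Theta\le\kappa\eta\le1/4$. Hence $t\le4\kappa\eta/\sqrt{15}$ and $\kappa t<0.26$. The same holds for $t'$, which proves the second inequality in \eqref{twobound}.

The spaces $\wh\cK$ and $\wh\cK'$ have bases $Q+F$ and $Q'+F'$ with $Q^HF=0$, $\|F\|=t$ and $\|F'\|=t'$. Let $Z=D^{-1}Q'^H\cB F$, so that $\|Z\|\le\kappa t$. Another basis of $\wh\cK$ is
\[
(Q+F)(I+Z)^{-1}=Q+R,\qquad R=(F-QZ)(I+Z)^{-1}.
\]
The ranges of $F$ and $QZ$ are orthogonal, so $\|R\|\le\sqrt2\,\kappa t/(1-\kappa t)\le2\kappa t$. The choice of $Z$ gives $Q'^H\cB R=0$, and then \eqref{defl} gives $Q'^H\cA R=0$. Define
\[
A_0=(Q'+F')^H\cA(Q+R),\qquad B_0=(Q'+F')^H\cB(Q+R).
\]
These relations and $\cA Q=\cB QL$ imply
\[
B_0=D+F'^H\cB(Q+R),\qquad A_0-B_0L=F'^H(\cA R-\cB RL).
\]
Therefore $\sigma_{\min}(B_0)\ge\gamma\bigl(1-\kappa t'(1+2\kappa t)\bigr)\ge\gamma/2$ and $\|A_0-B_0L\|\le4M\kappa tt'$. A change of the two bases changes \eqref{Ltilde} by a similarity. So $\widetilde L$ exists and is similar to
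\[
B_0^{-1}A_0=L+B_0^{-1}(A_0-B_0L),
\]
which proves the first inequality in \eqref{twobound}.
\end{proof}

\begin{remark}
By the argument of Corollary~\ref{rates}, the eigenvalues of $\widetilde L$ have errors $O((\eta\eta')^{1/p})$, and the mean of each group has error $O(\eta\eta')$. For $N$ large enough, these are the rates that \cite{Karma} gives for regular approximations, now on arbitrary subspaces. If $T^\sharp=T$, we take $\cW'=\cW$. A single run of Algorithm~\ref{alg} then gives $\|\Delta\|\le9\kappa^4\eta^2$, with no definiteness assumption.
\end{remark}

\section{Lower bounds for the error of any extraction method}\label{sec:lower}

By an \emph{extraction method} we mean any deterministic or randomized rule whose input is $W$, the function $T(\cdot)W$, and the numbers $k$, $M$, $\gamma$. Its cost is unrestricted, and its output need not lie in $\cW$. The ordinary, refined, harmonic and randomized Rayleigh--Ritz methods are of this type, and so is Algorithm~\ref{alg}. A \emph{two-sided} method is also given $W'$ and $W'^HT(\cdot)$.

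\begin{theorem}\label{lower1}
Let $\kappa_0>1$ and $1\le K<\frac12(\kappa_0+\kappa_0^{-1})$. Consider an extraction method that returns a unit vector $\widetilde x$. For every sufficiently small $\eps>0$, there are a $3\times3$ linear pencil with $k=1$ and $\kappa\le\kappa_0$, and a subspace with deviation $\eps$, such that the eigenvector $x_*$ satisfies
\[
\mathbb E\,\sin^2\angle(\widetilde x,x_*)\ge K^2\eps^2 .
\]
\end{theorem}

\begin{proof}
Let $c=\sqrt{K^2-1}$, $0<t\le1/K$ and $W=(e_1,e_2)$. For $\alpha,\beta\in\{-1,1\}$ define
\[
T_{\alpha\beta}(\lambda)=\begin{pmatrix}
\sqrt K\lambda&0&0\\ 0&1&-\alpha\beta c\\ -Kt&0&\beta K
\end{pmatrix}
=\diag(1,\alpha,1)\,T_{11}(\lambda)\diag(1,\alpha,\beta).
\]
The four pencils have the same $T(\cdot)W$, $M$ and $\gamma$. Their determinants are $\beta K^{3/2}\lambda$, so $k=1$, and the method receives the same input for all four. The eigenvectors and their common deviation are
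\[
x_{\alpha\beta}=\frac{(1,\alpha ct,\beta t)^T}{\sqrt{1+K^2t^2}},\qquad
\eps=\frac t{\sqrt{1+K^2t^2}} .
\]

At $t=0$ and $|\lambda|=1$, the singular values are $\sqrt K$ and two numbers $s_1\le s_2$ with $s_1s_2=K$ and $s_1^2+s_2^2=2K^2$. Hence $\kappa=s_2/s_1$ and $\kappa+\kappa^{-1}=2K$. By continuity, $\kappa<\kappa_0$ for small $t$.

For every unit $v\in\C^3$,
\[
\frac14\sum_{\alpha,\beta}|v^Hx_{\alpha\beta}|^2
=\frac{|v_1|^2+c^2t^2|v_2|^2+t^2|v_3|^2}{1+K^2t^2}
\le\frac1{1+K^2t^2}=1-K^2\eps^2 .
\]
Put $v=\widetilde x$ and take expectations. At least one of the four pencils satisfies the assertion.
\end{proof}

Corollary~\ref{simple} and Theorem~\ref{lower1} determine the best first-order constant for extracting a simple eigenvector. Over the problems with $k=1$ and $\kappa\le\kappa_0$, it is exactly $\frac12(\kappa_0+\kappa_0^{-1})$. Algorithm~\ref{alg} attains it when $|\lambda_*|^N=o(\eps)$. We next consider the eigenvalues.

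\begin{theorem}\label{lower2}
Let $k\ge1$ and $0<t,t'\le1/4$. Consider a two-sided extraction method that returns at most $k$ numbers. There are a $2\times2$ matrix polynomial with $k$ eigenvalues in $\D$ and $\kappa\le5/3$, subspaces with $\eps\le t$ and $\eps'\le t'$, and an eigenvalue $\lambda_*$ with the following property. With probability at least $3/4$, every returned number is at distance at least $(tt')^{1/k}/(2k)$ from $\lambda_*$.
\end{theorem}

\begin{proof}
Take $W=W'=e_1$ and
\[
T_\omega(\lambda)=\begin{pmatrix}\lambda^k&-t'\\ -t&\omega\end{pmatrix},\qquad |\omega|=1 .
\]
On the unit circle, $T_\omega$ differs from a unitary matrix by at most $1/4$, so $\kappa\le5/3$. Multiplying the first column by $\omega$ and the second row by $\bar\omega$ shows that $M$ and $\gamma$ do not depend on $\omega$. Hence the input of the method does not depend on $\omega$. The second row of \eqref{pair} gives $\spn\{X\}=\spn\{(1,t\bar\omega)^T\}$, so $\eps\le t$. In the same way $\eps'\le t'$.

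The eigenvalues solve $\omega\lambda^k=tt'$. Thus every point of the circle of radius $\rho=(tt')^{1/k}$ is an eigenvalue for some $\omega$. A disc of radius $\rho/(2k)$ meets this circle in an arc of angle at most $2\arcsin(1/(2k))\le\pi/(2k)$. So the discs about the returned numbers cover at most a quarter of the circle. By Fubini's theorem, some point of the circle is covered with probability at most $1/4$.
\end{proof}

Taking $t'=1/4$ shows that the order $\eps^{1/k}$ given by Theorem~\ref{product} cannot be improved uniformly over problems with $k$ eigenvalues and bounded $\kappa$. Taking $k=1$ shows that the order $\eps\eps'$ in Theorem~\ref{two} cannot be improved either.

\section{Concluding remarks}\label{sec:concl}

We have shown that the refined Rayleigh--Ritz method becomes quasi-optimal when its least squares problem is posed for sequences of vectors. For any analytic Fredholm problem that is invertible on the boundary of a disc, one singular value decomposition recovers the complete invariant pair from any sufficiently accurate subspace. The first-order constant is the best possible in terms of $\kappa$. The same computation counts the eigenvalues and estimates its own error. It also yields individual eigenpairs when the others are not yet approximated, and with a left subspace it doubles the order of eigenvalue convergence.

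Some questions remain. The constant $\kappa$ and the required block order $N$ grow when an eigenvalue in the disc approaches the contour, so an adaptive choice of the contour would be useful. We do not claim that the factor $\kappa^4$ in Theorem~\ref{two} is optimal, or that the exponent $1/a$ in Theorem~\ref{local} is optimal for an eigenvalue with several Jordan blocks. For differential operators the method needs inner products in the range space of $T(\lambda)$, and we have not analyzed the effect of approximating them. All results are for exact arithmetic.

\end{document}
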